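# A Short Proof of Gossip Consensus on Convex Metric Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a gossip algorithm on a convex metric space, each agent wakes up at the jumps of its own Poisson counter and moves toward a randomly selected neighbor. Matei, Somarakis, and Baras showed that on a connected network, with every neighbor selected with positive probability, the distances between agents vanish almost surely and in the $r^{th}$ mean. They also showed that the states have a common limit almost surely if the space has Takahashi's Property (C). We give an elementary proof of this theorem. No update increases the largest distance between agents, and one pass of updates along a spanning tree shrinks it by a fixed factor. These two facts replace the stochastic calculus and the spectral analysis of the original proof. A separate short calculation recovers the known first and second moment rates for the complete graph with identical agents and uniform selection, and extends them to all orders $r\ge1$.**

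***Index Terms*—Consensus, convex metric spaces, gossip algorithms, spanning trees.**

## I. Introduction

Gossip algorithms let the agents of a network reach agreement through random exchanges between neighbors. For real-valued states they were analyzed by Boyd *et al.* [2] and, with one-directional updates, by Fagnani and Zampieri [3] and by Shi *et al.* [11]. Tahbaz-Salehi and Jadbabaie [12] treated general independent, identically distributed networks. Two principles recur in this subject. The first is that averaging keeps the states in their convex hull, which Moreau [10] made the basis of a stability theory. The second is that suitable finite sequences of updates strictly reduce disagreement, which goes back to the scrambling matrices of Hajnal [5].

Several authors have studied agreement in spaces without a linear structure. Grohs [4] considered consensus in Hadamard spaces, and Bellachehab and Jakubowicz [1] considered symmetric midpoint gossip in $CAT(\kappa)$ spaces. In the convex metric spaces of Takahashi [13], Matei and Baras [7] treated deterministic time-varying networks, and Matei, Somarakis, and Baras [8], [9] treated randomized gossip.

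The proof of the main result of [9], its Theorem 3.1, bounds the $n(n-1)/2$ distances between $n$ agents by the solution of a Poisson-driven stochastic differential equation. It establishes the strong connectivity of a graph on pairs of agents and deduces stability of the mean from the theory of nonnegative matrices. It then applies the Borel–Cantelli lemma and results on convex hulls. We know of no other proof of the theorem in this generality.

This paper proves the same theorem without those tools. We follow a single number, the diameter of the set of states, and show that a fixed sequence of $n-1$ updates contracts it. That sequence occurs with the same positive probability in every unit time interval, and convergence follows.

The plan of waiting for a favorable sequence of updates is taken from the linear theory cited above. A particularly close instance is due to Hollander and Wu [6, Lemma 2 and Theorem 3], whose agents copy the value of a root down a spanning tree. Enclosing the states in a ball centered at one of them is also a known device; see the proof of [1, Theorem 1]. Our contribution is the contraction step, Lemma 4.1. In a convex metric space, updates are not matrix multiplications and there is no largest or smallest state. An induction on the diameter of the first $i$ states needs neither, and uses only the inequality that defines a convex structure.

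Section II recalls the geometric definitions, and Section III states the model and the theorem. The whole proof is in Sections IV and V. Section VI, which that proof does not use, treats the rate of convergence on the complete graph.

*Basic Notations:* We write $E\{\cdot\}$ for expectation, $\mathbb{1}_A$ for the indicator of an event $A$, and $\lfloor t\rfloor$ for the integer part of $t$. The closed ball with center $u$ and radius $\rho\ge0$ is $B(u,\rho)$.

## II. Convex Metric Spaces

The following notions are due to Takahashi [13].

*Definition 2.1:* A *convex metric space* $(\mathcal X,d,\Psi)$ consists of a metric space $(\mathcal X,d)$ and a map $\Psi:\mathcal X\times\mathcal X\times[0,1]\to\mathcal X$, called the *convex structure*, such that

$$d\big(u,\Psi(x,y,\lambda)\big)\le\lambda\, d(u,x)+(1-\lambda)\,d(u,y) \tag{1}$$

for all $u,x,y\in\mathcal X$ and $\lambda\in[0,1]$.

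*Definition 2.2:* A set $K\subseteq\mathcal X$ is *convex* if it contains $\Psi(x,y,\lambda)$ whenever $x,y\in K$ and $\lambda\in[0,1]$.

*Definition 2.3:* The space has *Property* (C) if the members of any decreasing net of nonempty, bounded, closed, convex sets have a point in common.

Intersections of convex sets are convex by definition. Every closed ball $B(u,\rho)$ is convex by (1).

## III. Problem Formulation and Main Results

There are $n\ge2$ agents. At time $t\ge0$, agent $i$ holds a state $x_i(t)$ in a convex metric space $(\mathcal X,d,\Psi)$. The initial states are arbitrary given points.

### A. Communication Model

The agents are the vertices of an undirected graph $G$ without self loops, and $\mathcal N_i$ is the set of neighbors of $i$. Agent $i$ has a probability distribution $(p_{i,j})_{j\in\mathcal N_i}$ on its neighbors.

*Assumption 3.1:* $G$ is connected, and $p_{i,j}>0$ whenever $j\in\mathcal N_i$.

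### B. Randomized Gossip Algorithm

Agent $i$ has a parameter $\lambda_i\in[0,1)$ and a Poisson counter $N_i$. When $N_i$ jumps, say at time $t$, the agent selects a neighbor $j$ with probability $p_{i,j}$ and sets

$$x_i(t^+)=\Psi\big(x_i(t),x_j(t),\lambda_i\big). \tag{2}$$

We denote this update by $i\leftarrow j$. States change in no other way, and they are left-continuous in $t$.

*Assumption 3.2:* The counter $N_i$ has rate $\mu_i>0$. All counters and all selections of neighbors are mutually independent.

We discard the null event on which two counters jump together or a bounded interval contains infinitely many jumps. The states at time $t$ are then determined by a finite list of updates. There are countably many such lists, so the distances between states are random variables. The *diameter* at time $t$ is

$$D(t)=\max_{i,j}d\big(x_i(t),x_j(t)\big).$$

*Definition 3.1:* Consensus is reached *in the $r^{th}$ mean* if $E\{d(x_i(t),x_j(t))^r\}\to0$ as $t\to\infty$, for all $i,j$.

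*Definition 3.2:* Consensus is reached *with probability one* if $D(t)\to0$ almost surely.

The next statement is [9, Theorem 3.1], with an exponential bound added to part (a).

*Theorem 3.1:* Let Assumptions 3.1 and 3.2 hold.

(a) Consensus is reached in the $r^{th}$ mean for every $r\ge1$. More precisely,

$$E\{D(t)^r\}\le D(0)^r\,\gamma^{\lfloor t\rfloor},$$

where $\gamma\in(0,1)$ depends only on the parameters $\lambda_i$, $\mu_i$, and $p_{i,j}$.

(b) Consensus is reached with probability one.

(c) If the space has Property (C), then for almost every sample path $\omega$ there is a point $x^*(\omega)\in\mathcal X$ such that $d(x_i(t,\omega),x^*(\omega))\to0$ for all $i$.

*Remark 3.1:* We have made two conventions of [9] explicit. Positivity of the $p_{i,j}$ is used there without being stated. Part (c) is printed there for any sample path, but is explained and proved as a statement holding with probability one.

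Neither convention can simply be dropped. Take the path graph $1-2-3-4$ with initial states $0,0,1,1$ in the interval $[0,1]$. If agents 2 and 3 never select each other, no state ever changes. This is a possible sample path under Assumption 3.1, and it is certain if $p_{2,3}=p_{3,2}=0$.

## IV. Preliminary Results

Number the agents in order of nondecreasing graph distance from a fixed agent, which receives the number 1. Since $G$ is connected, every agent $i\ge2$ then has a neighbor $\pi(i)<i$. A *sweep* is the sequence of consecutive updates

$$2\leftarrow\pi(2),\quad 3\leftarrow\pi(3),\quad\dots,\quad n\leftarrow\pi(n).$$

Put $\delta=\prod_{i=2}^n(1-\lambda_i)$, so that $0<\delta\le1$.

*Lemma 4.1:* Whatever the current states are,

(a) an update does not increase the diameter;

(b) a sweep that starts with diameter $\Delta$ ends with diameter at most $(1-\delta)\Delta$.

*Proof:* (a) The update $i\leftarrow j$ affects only distances involving agent $i$. By (1), its new state $x_i^+$ satisfies

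$$d(x_l,x_i^+)\le\lambda_i\,d(x_l,x_i)+(1-\lambda_i)\,d(x_l,x_j),\qquad l\ne i. \tag{3}$$

The right side is at most the diameter before the update.

(b) Let $y_1,\dots,y_n$ be the states after the sweep, and let $\Delta_i$ be the diameter of $\{y_1,\dots,y_i\}$. By (a), all distances between agents remain at most $\Delta$ during the sweep.

When agent $i$ updates, each agent $l<i$ already holds its final state $y_l$, and $\pi(i)$ is one of these agents. Hence (3) gives

$$d(y_l,y_i)\le\lambda_i\Delta+(1-\lambda_i)\Delta_{i-1},\qquad l<i.$$

Since $\Delta_{i-1}\le\Delta$, the right side is also at least $\Delta_{i-1}$, so it bounds $\Delta_i$. Equivalently,

$$\Delta-\Delta_i\ge(1-\lambda_i)(\Delta-\Delta_{i-1}),\qquad i=2,\dots,n.$$

Starting from $\Delta_1=0$, we obtain $\Delta-\Delta_n\ge\delta\Delta$. ■

## V. Proof of the Main Results

### A. Proof of Part (a) of Theorem 3.1

For $k=0,1,\dots$, let $A_k$ be the event that the updates during $[k,k+1)$ are exactly one sweep. This means that in this interval $N_1$ does not jump, $N_2,\dots,N_n$ jump once each and in that order, and each agent $i\ge2$ selects $\pi(i)$. The intervals are disjoint, so by Assumption 3.2 the events $A_k$ are independent. Their common probability is

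$$q=\frac{e^{-(\mu_1+\dots+\mu_n)}}{(n-1)!}\prod_{i=2}^n\mu_i\,p_{i,\pi(i)}\in(0,1).$$

By Lemma 4.1,

$$D(t)\le D(0)\prod_{k=0}^{\lfloor t\rfloor-1}\big(1-\delta\,\mathbb 1_{A_k}\big).$$

The product lies in $[0,1]$, so raising it to a power $r\ge1$ does not increase it. Independence now gives

$$E\{D(t)^r\}\le D(0)^r(1-q\delta)^{\lfloor t\rfloor}. \tag{4}$$

This is part (a), with $\gamma=1-q\delta$. ■

### B. Proof of Part (b) of Theorem 3.1

By Lemma 4.1(a), $D(t)$ is nonincreasing, so it has a limit $D_\infty\ge0$. By (4), $E\{D_\infty\}\le E\{D(t)\}\to0$. Thus $D_\infty=0$ almost surely. ■

### C. Proof of Part (c) of Theorem 3.1

Fix any sample path on which $D(t)\to0$, and put $B_k=B(x_1(k),D(k))$. This ball contains all states at time $k$. Being convex, it also contains all later states, by (2).

The sets $B_0\cap\dots\cap B_m$ decrease with $m$ and are bounded, closed, and convex. They are nonempty because the one with index $m$ contains $x_1(m)$. Property (C) therefore provides a point $x^*$ that lies in every $B_k$. Both $x_i(t)$ and $x^*$ belong to $B_{\lfloor t\rfloor}$, so

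$$d\big(x_i(t),x^*\big)\le2D(\lfloor t\rfloor)\to0.$$

By part (b), this applies to almost every sample path. ■

*Remark 5.1:* Completeness of $\mathcal X$ may replace Property (C). Since $B_k$ contains all later states and its radius tends to zero, the sequence $x_1(k)$ is Cauchy. Its limit lies in every $B_k$ and serves as $x^*$.

*Remark 5.2:* Connectivity and positivity were used only to number the agents so that $\pi(i)<i$ and $\mu_ip_{i,\pi(i)}>0$ for $i\ge2$. Draw an arc from $j$ to $i$ whenever $\mu_ip_{i,j}>0$. The proof applies unchanged as long as some agent can reach all others along these arcs.

If $\mathcal X$ has at least two points, this condition is also necessary for consensus from all initial states. When it fails, two distinct strongly connected components have no incoming arcs. Start all agents of the first at one point and all agents of the second at another. None of them ever moves, since (1) with $u=x=y$ gives $\Psi(x,x,\lambda)=x$.

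## VI. Rate of Convergence on the Complete Graph With Identical Agents

The bound (4) holds on every connected graph, but it is conservative because it counts only sweeps. In the symmetric setting of [9, Section VI], a much better rate follows directly from (3). We use a sum over pairs of agents, as is done for squared distances in [1] and for the comparison process in [9].

*Assumption 6.1:* $G$ is complete, and $\mu_i=\mu$, $\lambda_i=\lambda$, and $p_{i,j}=1/(n-1)$ for all $i\ne j$.

*Proposition 6.1:* Let Assumptions 3.2 and 6.1 hold, let $r\ge1$, and put $S(t)=\sum_{i<j}d(x_i(t),x_j(t))^r$. Then

$$E\{S(t)\}\le S(0)\,e^{\alpha_rt},\qquad\alpha_r=-\frac{2\mu(1-\lambda^r)}{n-1}.$$

*Proof:* Write $d_{ij}$ for the current distances and consider the update $i\leftarrow j$. By (3) with $l=j$, the new distance between $i$ and $j$ is at most $\lambda d_{ij}$. For $l\ne i,j$, inequality (3) and the convexity of $s\mapsto s^r$ bound the new value of $d_{il}^r$ by $\lambda d_{il}^r+(1-\lambda)d_{jl}^r$. The change in $S$ is thus at most

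$$-(1-\lambda^r)\,d_{ij}^r+(1-\lambda)\sum_{l\ne i,j}\big(d_{jl}^r-d_{il}^r\big).$$

The successive pairs $(i,j)$ are independent and uniform among the $n(n-1)$ ordered pairs. The last sum changes sign when $i$ and $j$ are exchanged, so it averages to zero. Each update therefore multiplies the mean of $S$ by at most $1-c$, where

$$c=\frac{2(1-\lambda^r)}{n(n-1)}\in(0,1].$$

The number $M$ of updates before time $t$ is Poisson with mean $n\mu t$ and is independent of the sequence of pairs. Hence

$$E\{S(t)\}\le S(0)\,E\{(1-c)^M\}=S(0)\,e^{-cn\mu t}=S(0)\,e^{\alpha_r t}.\qquad\blacksquare$$

For $r=1$ and $r=2$, these are the exponents of Propositions 6.1 and 6.2 of [9].

## VII. Conclusions

We proved the convergence theorem of Matei, Somarakis, and Baras directly from the definitions and under its original hypotheses. Consensus in the $r^{th}$ mean and with probability one follows from the contraction of the diameter by a single sweep. Under Property (C), the common limit follows from the convexity of balls. The same proof covers directed networks in which one agent can reach all others, and it gives a common limit in complete spaces as well.
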